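# Convex envelopes of bivariate semialgebraic functions of bounded complexity over convex regions in linear time

Claude

*Autonomous unpublished manuscript*

**Abstract**

Locatelli's KKT procedure computes the convex envelope of a bivariate function over a convex polygon by enumerating pairs and triples of vertices and edges. It requires an indefinite Hessian and a prescribed behaviour along each edge. For semialgebraic functions we remove both hypotheses, together with the enumeration. Let $f$ be a continuous semialgebraic function of bounded description size, e.g., any polynomial of bounded degree. Let $P$ be a compact convex region whose boundary is given as a cyclic list of $n$ segments or semialgebraic arcs of bounded description size. We prove that the envelope consists of $O(n)$ semialgebraic pieces of bounded description size, and we compute them deterministically with $O(n)$ operations of exact real algebraic arithmetic. Both bounds are optimal. Convexity of $P$ cannot be dropped: the envelope of $x^2+y^3$ over a simple $n$-gon may need $\Omega(n^2)$ pieces.

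KEYWORDS: Global Optimization, Convex Envelope, KKT Conditions, Semialgebraic Functions.

## 1 Introduction

Let $f$ be continuous on a compact set $P\subset\mathbb R^2$. Its convex envelope at a point $z$ of the convex hull $chull(P)$ is

$$conv_{f,P}(z)=\sup\{\ell(z):\ \ell \text{ affine},\ \ell\le f \text{ on } P\},$$

or, equivalently,

$$conv_{f,P}(z)=\min\Big\{\sum_{i=1}^3\lambda_if(z_i):\ \sum_{i=1}^3\lambda_iz_i=z,\ \sum_{i=1}^3\lambda_i=1,\ \lambda_i\ge0,\ z_i\in P\Big\}.\tag{1}$$

Envelopes give the tightest convex relaxations of non convex terms. Domains with many sides arise, e.g., when a feasible set is projected onto the two variables of a term [16].

Most results for bivariate functions restrict the domain, the degree or the curvature. Boxes are treated in [15] for the bilinear function, in [7] for a class of indefinite functions, and in [13] for cubic functions. Semidefinite representations for quadratics appear in [2]. Functions with an indefinite Hessian over convex polygons are studied in [12, 14].

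Our starting point is Locatelli's procedure [11]. It assumes that the Hessian is indefinite in the interior of the polygon, and that along each edge $f$ is strictly convex on a subsegment and concave elsewhere. It solves a parametric KKT system for pairs and triples of vertices and edges, up to order $n^3$ of them for an $n$-gon, and checks each solution against the remaining constraints. Göß, Krause, Kuchlbauer and Kuen [5] have extended it to a polynomial-time algorithm for $xy$ over non convex polygons. Karmarkar and Lucet [8] report a linear-time algorithm for piecewise linear-quadratic functions, based on formulae specific to degree two.

In this paper we give an optimal algorithm for all continuous semialgebraic functions of bounded description size over convex regions, possibly with curved sides. Nothing is assumed about curvature or differentiability. We are not aware of an earlier linear bound, on either size or time, for arbitrary polynomials of degree three or more.

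There are two difficulties. First, the $n$ sides lead to the minimum of $n$ bivariate functions, for which the general theory in [17] gives the bound $O(n^{2+\varepsilon})$. Second, without an indefinite Hessian an underestimator may touch $f$ in the interior of $P$, and the resulting constraint involves all the sides at once. For the first difficulty we adapt known ideas from Voronoi diagrams: the linear-time scheme of Aggarwal, Guibas, Saxe and Shor [1], its abstract version [9], and the use of a single operation on a few sites [10]. The treatment of the second one is the main contribution.

Section 2 states the result. In Section 3 we organize the boundary constraints into a triangulation, which we use in Section 4 to subdivide the space of gradients. Section 5 deals with interior points and completes the algorithm. Section 6 contains the lower bounds. The adaptation of [1] is proved in Appendix A.

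## 2 Assumptions, notation and main result

We fix an integer $\sigma$. All constants hidden in $O(\cdot)$ and $\Omega(\cdot)$ depend on $\sigma$ only.

**Assumption 2.1** *The region $P\subset\mathbb R^2$ and the function $f$ satisfy the following.*

**Condition 1** *$P$ is compact and convex, with nonempty interior. Its boundary is divided by $n\ge3$ extreme points $v_1,\dots,v_n$, given in counterclockwise order, into closed arcs $e_k$ from $v_k$ to $v_{k+1}$ (indices modulo $n$).*

**Condition 2** *$f$ is defined on a set $X\supseteq P$ and is continuous on $P$.*

**Condition 3** *The graph of $f$ over $X$, and each arc $e_k$, is given as a Boolean combination of at most $\sigma$ polynomial equations and inequalities of degree at most $\sigma$.*

For a polygon the $v_k$ are the vertices. In general, asking them to be extreme costs nothing: in $O(n)$ time one can split off the straight end parts of the arcs and merge consecutive collinear segments.

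We call a set or a function *elementary* if it comes with a description as in Condition 3 whose size is bounded in terms of $\sigma$. The region $P$ is in general not elementary. We charge unit cost for arithmetic operations, comparisons, and real roots of polynomials of bounded degree.

We use the following standard facts [3]. A set defined from elementary sets by a first-order formula of bounded length is elementary. An elementary set has a bounded number of connected components, each elementary. These descriptions, and one sample point per component, can be computed in $O(1)$ time.

**Theorem 2.1** *Under Assumption 2.1 one can compute, deterministically and in $O(n)$ time:*

- *$O(n)$ elementary sets which cover $P$ and pairwise intersect in dimension at most one;*
- *an elementary description of $conv_{f,P}$ over each of them.*

*The order $n$ cannot be lowered, even for quadratic functions over convex polygons.*

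The pieces are described by polynomial equations and inequalities. We do not claim formulae in radicals.

An affine function $\ell$ *touches* at $z$ if $\ell(z)=f(z)$. For a compact set $S\subseteq P$ and $s\in\mathbb R^2$, consider the largest affine function with gradient $s$ which is at most $f$ on $S$. Its *contact set* is the set of points of $S$ where it touches. We use the KKT conditions in the following form, which needs no derivatives (compare [11, Section 3]).

**(K)** *Over the convex hull of a contact set, $conv_{f,S}$ equals the corresponding affine function. These hulls cover the interior of $chull(S)$.*

The first statement is immediate. For the second, let $s$ be a subgradient of $conv_{f,S}$ at $z$. The points with positive weight in an optimal solution of (1), with $S$ in place of $P$, then belong to the contact set.

For $S=P$ we denote the contact set by $M(s)$. For $A\subseteq\{1,\dots,n\}$ and $S=S_A:=\bigcup_{k\in A}e_k$, we denote the affine function by $\ell^A_s$ and the contact set by $C_A(s)$. We omit $A$ when it contains all the indices. Thus $\ell_s\le f$ on $\partial P$, but not necessarily on $P$. We also set $E_k=e_k\setminus\{v_{k+1}\}$.

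Two geometric facts will be used.

**(G1)** A segment contained in $\partial P$ lies in a single arc $e_k$, since the $v_k$ are extreme points.

**(G2)** Let $Y\subseteq P$ contain two points $a,b\in\partial P$ such that $[a,b]$ meets $int(P)$, and let $H$ be a closed half-plane bounded by the line through $a,b$. Then $chull(Y)\cap H=chull(Y\cap H)$, because a segment in $P$ can meet that line only in $[a,b]$.

**Observation 2.1** *Let $\ell,\ell'$ be affine and at most $f$ on $S\subseteq\partial P$. Let $p,p',q,q'\in S$ be distinct and in this cyclic order, with $\ell$ touching at $p,q$ and $\ell'$ at $p',q'$. Then one of the two functions touches at all four points. If no three of the points are collinear, then $\ell=\ell'$.*

*Proof.* The difference $\ell-\ell'$ is nonnegative on $[p,q]$ and nonpositive on $[p',q']$, so it vanishes at a common point of the two segments. This point is in the relative interior of at least one of them, and the difference vanishes on that whole segment. If no three points are collinear, this holds for both segments. □

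## 3 A triangulation of the boundary constraints

In this section only Conditions 1 and 2 are needed. Let $|A|\ge3$. The *owner* of $p\in S_A$ is the index $k\in A$ with $p\in e_k$. If $p=v_{k+1}$ and both $k,k+1\in A$, the owner is $k+1$. Let $L_A(s)$ be the set of owners of the points of $C_A(s)$. In particular, $k\in L(s)$ means that $\ell_s$ touches on $E_k$.

Three points with distinct owners are never collinear. Indeed, three collinear boundary points lie in one arc by (G1), and the first two of them are owned by that arc.

We draw $A$, in cyclic order, as the vertex set of an auxiliary convex polygon. The graph $T(A)$ consists of the sides of this polygon and, for every $s$, of the following pairs of elements of $L_A(s)$:

- those which are cyclically consecutive in $L_A(s)$;
- those which contain the smallest element of $L_A(s)$.

Thus each $L_A(s)$ with at least three elements is triangulated by a fan. No general position is assumed.

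**Observation 3.1** *The graph $T(A)$ is a triangulation of the auxiliary polygon. Moreover, it is hereditary: if $B\subseteq A$ and $|B|\ge3$, every edge of $T(A)$ with both ends in $B$ is an edge of $T(B)$.*

*Proof.* Suppose that two edges, coming from $s$ and $s'$, cross. We obtain four interleaved contact points with distinct owners, so $s=s'$ by Observation 2.1. But a fan has no crossing.

Next, suppose that some face has vertices $b_1,\dots,b_m$, in cyclic order, with $m\ge4$. Let $I_q$ consist of the elements of $A$ from $b_q$ to $b_{q+1}$, both included. Each $L_A(s)$ spans a vertex, an edge, or a union of triangular faces, so its hull misses the interior of our face. Since $m\ge4$,

$$\text{each } L_A(s) \text{ is contained in some } I_q.\tag{2}$$

Let $Y_q$ be the set of points owned by $b_q$ which share a contact set with a point whose owner is in $I_{q-1}\setminus\{b_q\}$. Let $x_q$ be the supremum of $Y_q\cup\{v_{b_q}\}$ in the order along $e_{b_q}$. Let $\gamma_q$ be the closed counterclockwise arc of $\partial P$ from $x_q$ to $x_{q+1}$, reduced to a point if they coincide.

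We claim that each $C_A(s)$ lies in one of these arcs. Choose $q$ with $L_A(s)\subseteq I_q$ and $L_A(s)\ne\{b_{q+1}\}$. The points of $C_A(s)$ owned by $b_{q+1}$ belong to $Y_{q+1}$. Hence $C_A(s)\subseteq\gamma_q$, unless $C_A(s)$ contains a point $p$ owned by $b_q$ and strictly before $x_q$. In that case pick $r\in Y_q$ strictly after $p$, and a point $y'$ with owner in $I_{q-1}\setminus\{b_q\}$ which shares a contact set with $r$.

Suppose that some $y\in C_A(s)$ either is owned by $b_q$ and lies strictly after $x_q$, or has its owner in $I_q\setminus\{b_q\}$. Then $p,r,y,y'$ are distinct and in this cyclic order, so one contact set contains them all by Observation 2.1. In the first case $y\in Y_q$, against the choice of $x_q$. The second case contradicts (2). Therefore $C_A(s)\subseteq\gamma_{q-1}$, and the claim holds.

By (K), the sets $chull(\gamma_q)$ cover the interior of $chull(S_A)$. If $x_1,\dots,x_m$ were not collinear, the interior of the polygon they span would not be covered. So a line contains them all, and meets $m\ge4$ distinct arcs. By (G1) a supporting line meets at most three arcs. Thus the line meets $\partial P$ in exactly two points, $m=4$, and after a cyclic relabelling

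$$x_1=x_2=v_{b_2},\qquad x_3=x_4=v_{b_4}.$$

The midpoint of $[x_2,x_4]$ is interior to $chull(S_A)$, so it lies in some $chull(C_A(s))$. Since $C_A(s)$ is on one side of the line, it contains both $x_2$ and $x_4$. Their owners are $b_2$ and $b_4$, which contradicts (2). Hence all faces are triangles.

For heredity it suffices to take $B=A\setminus\{w\}$. Sides not containing $w$ remain sides. Let $\{i,j\}\subseteq B$ be an edge coming from $s$. Then $\ell_s^B=\ell_s^A$, and the only point of $S_B$ which may change owner is $v_w$, which passes to $w-1$. So $L_B(s)$ is obtained from $L_A(s)$ by deleting $w$, if present, and possibly putting $w-1$ in its place. If $i,j$ were consecutive, they remain so. If $i$ was the smallest element, it remains so, since $w\in L_A(s)$ implies $w-1\ge i$. □

We write $T$ for $T(\{1,\dots,n\})$. It has $n-2$ triangles and $2n-3$ edges, of which $n-3$ are diagonals. A *test* is the computation of $T(B)$ for a set $B$ of four indices. It involves only four arcs, and under Condition 3 it takes $O(1)$ time. The following result is proved in Appendix A.

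**Observation 3.2** *The triangulation $T$ can be computed deterministically with $O(n)$ tests and $O(n)$ further operations.*

As a by-product, the enumeration in [11] can be avoided even when $f$ is not semialgebraic.

**Corollary 3.1** *Let Conditions 1 and 2 hold, and let $f$ be of class $\mathcal C^2$ with indefinite Hessian in $int(P)$. Then on $int(P)$ we have $conv_{f,P}=\min_t conv_{f,S_t}$, where $t$ ranges over the triangles of $T$ and each term is $+\infty$ outside $chull(S_t)$.*

*Proof.* There are no interior contact points, so $M(s)=C(s)$. By (K) it suffices to cover $chull(C(s))$ with the sets $chull(C(s)\cap S_t)$. This is clear if $|L(s)|\le2$. Otherwise choose a contact point in $E_k$ for each $k\in L(s)$. The polygon they span is covered by the triangles of $T$ contained in $L(s)$. By (G2), the part beyond one of its sides is spanned by contact points on the two corresponding arcs. □

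## 4 A subdivision of the space of gradients

For $p\in\partial P$, let $d(p)$ be the unit forward tangent of $\partial P$ at $p$. Let $H(p)$ be the closed half-plane which contains $P$ and is bounded by the line $p+\mathbb Rd(p)$.

For each diagonal $\{i,j\}$ of $T$ we fix a gradient $s_{ij}$ with $i,j\in L(s_{ij})$, and we set $\ell_{ij}=\ell_{s_{ij}}$. We also fix points $p\in E_i$, $q\in E_j$ at which $\ell_{ij}$ touches. By (G1), the *chord* $[p,q]$ meets $int(P)$.

The *far side* of the oriented diagonal $(i,j)$ is the open half-plane bounded by the line through $p,q$ which contains the open counterclockwise arc from $p$ to $q$. Let $K_{ij}$ be its intersection with $int(H(p)\cap H(q))$. On the far side, the points of $int(P)$ lie in $K_{ij}$, and those of $P$ lie in its closure.

**Observation 4.1** *Let $\ell$ be affine with gradient $s$, and let $\ell\le f$ at $p$ and $q$. Assume one of the following:*

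*(a) $\ell$ touches at a point of the open counterclockwise arc from $q$ to $p$;*

*(b) $\ell$ touches at $p$, and $s\cdot d(p)\le s_{ij}\cdot d(p)$;*

*(c) $\ell$ touches at $q$, and $s\cdot d(q)\ge s_{ij}\cdot d(q)$.*

*Then $\ell\le\ell_{ij}$ on $K_{ij}$. The inequality is strict unless $\ell=\ell_{ij}$.*

*Proof.* The function $g=\ell-\ell_{ij}$ is nonpositive on $[p,q]$. Let $z\in K_{ij}$.

In case (a), $g(b)\ge0$ at the touching point $b$. The segment $[b,z]$ lies in $H(p)\cap H(q)$, so it crosses the line through $p,q$ at a point of $[p,q]$. Hence $g(z)\le0$.

In case (b), $z=p+\alpha d(p)+\beta(q-p)$ with $\alpha,\beta>0$, and

$$g(z)=\alpha(s-s_{ij})\cdot d(p)+\beta g(q)\le0.$$

Case (c) follows in the same way from $z=q-\alpha d(q)+\beta(p-q)$. Finally, an affine function which is nonpositive on an open set and vanishes at one of its points is identically zero. □

A *block* $B$ is the vertex set of a triangle of $T$, or of two triangles with a common diagonal. Its *outer diagonals* are the pairs $(u,v)$ such that $v$ is the cyclic successor of $u$ in $B$ and $v\ne u+1$. Every point of $\partial P\setminus S_B$ is on the far side of an outer diagonal.

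**Observation 4.2** *Let $\{i,j\}$ be an edge of $T$, and let $B$ be the block formed by the triangles containing it. Then $i,j\in L(s)$ if and only if $\ell_s^B$ touches on both $E_i$ and $E_j$. In this case $\ell_s=\ell^B_s$, and $\ell_s\le\ell_{uv}$ on $K_{uv}$ for every outer diagonal $(u,v)$.*

*Proof.* Necessity is clear. Conversely, for each outer diagonal $(u,v)$, one of $i,j$ differs from both $u$ and $v$. Its touching point gives case (a) of Observation 4.1. So $\ell^B_s\le\ell_{uv}$ on the closure of $K_{uv}$, and therefore $\ell_s^B\le f$ on all of $\partial P$. □

This proof uses only the existence of the chords. Hence, once $T$ is known, each $s_{ij}$ and its chord can be computed from four arcs in $O(1)$ time.

Let $V=\{s:|L(s)|\ge3\}$.

**Observation 4.3** *The set $V$ is finite, with $\sum_{s\in V}|L(s)|\le3(n-2)$. The set $\mathbb R^2\setminus V$ can be partitioned into at most $5n-9$ elementary cells. Each cell $D$ has a block $B$ such that, for all $s\in D$,*

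$$C(s)\subseteq S_B,\qquad \ell_s<\ell_{uv}\ \text{ on } K_{uv}\ \text{ for every outer diagonal } (u,v) \text{ of } B.\tag{3}$$

*Given $T$, the cells, their blocks, the set $V$ and the sets $L(s)$, $s\in V$, can be computed in $O(n)$ time.*

*Proof.* We distinguish three cases according to $|L(s)|$.

*Three or more indices.* A triangle $t$ is contained in $L(s)$ for at most one $s$. Indeed, if $s$ and $s'$ both qualify, then $\ell_s-\ell_{s'}$ takes a nonnegative and a nonpositive value on each connected set $E_k$, $k\in t$. So it vanishes at three non collinear points, and $s=s'$.

By Observation 4.2 this gradient, if it exists, is found in $O(1)$ time. Each $L(s)$, $s\in V$, is the union of $|L(s)|-2$ triangles, and is recovered by merging adjacent triangles with equal gradients. The bound follows from $|L(s)|\le3(|L(s)|-2)$.

*Two indices.* Here $L(s)$ is an edge $\{i,j\}$ of $T$. We take the cell $\{s:L(s)=\{i,j\}\}$ and the block $B$ of Observation 4.2. If $L(s)$ strictly contains $\{i,j\}$, it contains a triangle of $T$ on this edge. So $s$ is in the cell exactly when $\ell^B_s$ touches on $E_i$, on $E_j$, and on no other $E_m$ with $m\in B$. This is an elementary condition. For such $s$ and any outer diagonal, $\ell_s\ne\ell_{uv}$, since $\{u,v\}\not\subseteq L(s)$. This gives (3). There are $2n-3$ such cells.

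*One index.* Fix $k$, and let $j_0=k+1,j_1,\dots,j_h=k-1$ be its neighbours in $T$, in cyclic order. Let $a(s)$ be the first minimizer of $f(z)-s\cdot z$ along $e_k$, and set

$$\kappa(s)=\big(a(s),\ s\cdot d(a(s))\big).$$

We order such pairs lexicographically, using the order along $e_k$ for the first entry. For $0<r<h$, let $p_r\in E_k$ be the end of the chord of $\{k,j_r\}$, and set $\kappa_r=(p_r,\ s_{kj_r}\cdot d(p_r))$. Set $\kappa_0=+\infty$ and $\kappa_h=-\infty$. Each $s$ satisfies

$$\kappa_r<\kappa(s)\le\min_{r'<r}\kappa_{r'}\tag{4}$$

for exactly one $r\in\{1,\dots,h\}$. The minima are computed in one pass, after which (4) is elementary. We take as a cell the set of $s$ satisfying (4) and $L(s)=\{k\}$. Its block is the triangle $B=\{k,j_{r-1},j_r\}$.

Let $B'=B\cup\{u-1:u\in B\}$. We claim that, under (4), $L(s)=\{k\}$ if and only if $C_{B'}(s)\subseteq E_k$. Necessity is clear. Conversely, $\ell=\ell^{B'}_s$ touches at $a(s)\in E_k$, and Observation 4.1 applies to each outer diagonal of $B$:

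- to $(k,j_{r-1})$ by (a) or (b), since $\kappa(s)\le\kappa_{r-1}$;
- to $(j_r,k)$ by (a) or (c), since $\kappa(s)>\kappa_r$;
- to $(j_{r-1},j_r)$ by (a).

In each case $\ell\ne\ell_{uv}$, because $\ell_{uv}$ touches on $S_B\setminus E_k$. Thus $\ell<\ell_{uv}$ on $K_{uv}$, and $\ell<f$ on $\partial P\cap K_{uv}$.

A point of $\partial P$ on the far side of $(u,v)$ but outside $K_{uv}$ lies on the tangent line at an end of the chord. It is then joined to that end by a segment in $\partial P$, so it belongs to $S_{B'}$ by (G1). Hence $\ell<f$ on $\partial P\setminus E_k$. This proves the claim and (3), and shows that the cell is elementary. Each triangle gives three such cells, so there are $3(n-2)$ of them. □

## 5 Interior contact points

Every point of $M(s)$ satisfies $f(z)\le\ell_s(z)$. For $s$ in a cell this inequality is elementary, whereas the constraint $z\in P$ is not. However, by (3) the solutions of the inequality meet $\partial P$ only in $S_B$. Once $S_B$ is removed, each connected component lies entirely inside or entirely outside $P$. So the constraint $z\in P$ only selects components, and one sample point per component decides the selection.

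A binary search on $\partial P$ for each sample point would give time $O(n\log n)$. We show that these particular points can be located in constant time.

**Observation 5.1** *After $O(n)$ preprocessing, the following question can be answered in $O(1)$ time. Given a block $B$ and a point $z\in X\setminus\partial P$ such that*

$$f(z)<\ell_{uv}(z)\ \text{ for every outer diagonal } (u,v) \text{ of } B \text{ with } z\in K_{uv},\tag{5}$$

*does $z$ belong to $P$?*

*Proof.* For each oriented diagonal let

$$U_{ij}=\{z\in X\cap K_{ij}:\ f(z)<\ell_{ij}(z)\}.$$

This set is elementary and misses $\partial P$. The preprocessing marks each of its components as inside or outside $P$. Given the marks, we answer as follows.

1. If $z$ is on the far side of no outer diagonal, then $z\in P$ if and only if $z\in chull(S_B)$. Indeed, removing these far sides from $P$ leaves a compact convex set whose boundary lies in $S_B$ and in the chords. Hence this set is contained in $chull(S_B)$.
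2. If $z$ is on the far side of an outer diagonal $(u,v)$ but not in $K_{uv}$, then $z\notin int(P)$, and so $z\notin P$.
3. If $z\in K_{uv}$, then $z\in U_{uv}$ by (5), and we read the mark of its component.

We compute the marks in increasing order of the number of indices between $i$ and $j$. Let $z$ be the sample point of a component of $U_{ij}$. Let $B=\{i,m,j\}$ be the triangle of $T$ with $m$ between $i$ and $j$ counterclockwise. The point $z$ is not on the far side of $(j,i)$. For any other outer diagonal $(u,v)$ of $B$, the function $\ell_{ij}$ satisfies case (a) of Observation 4.1. So $z\in K_{uv}$ implies

$$f(z)<\ell_{ij}(z)\le\ell_{uv}(z).$$

Thus (5) holds, and the three rules locate $z$ using only marks already computed. □

We can now state the whole procedure.

---

**Algorithm 1:** Convex envelope in linear time.

**Data:** $f$ and $P$ satisfying Assumption 2.1.
**Result:** The pieces of $conv_{f,P}$.

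1. Compute $T$, the functions $\ell_{ij}$ and their chords.
2. Compute $V$ and the cells of Observation 4.3.
3. Mark the components of the sets $U_{ij}$.
4. **for** each cell $D$, output $\Gamma_D=\bigcup_{s\in D}chull(M(s))$ and the envelope over it.
5. **for** each $s\in V$, output $chull(M(s))$, cut into elementary sets, and the affine envelope over it.
6. **for** each $k$, output $e_k$ and the restriction of $conv_{f,e_k}$ to it.

---

*Proof of the upper bounds in Theorem 2.1.* Steps 1–3 take $O(n)$ time by Observations 3.2, 4.2, 4.3 and 5.1.

*Step 4.* Let $B$ be the block of $D$. On $D$ we have $\ell_s=\ell_s^B$, so

$$W_D=\{(s,z)\in D\times X:\ f(z)\le\ell_s(z),\ z\notin S_B\}$$

is elementary. By (3) it contains no pair with $z\in\partial P$. Hence, on each component of $W_D$, the point $z$ is always inside or always outside $P$. By (3) again, a sample pair $(s,z)$ satisfies (5), so we can decide which case occurs in $O(1)$ time.

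Adding the pairs with $s\in D$ and $z\in C_B(s)$ to the inside components, we obtain an elementary description of

$$Z_D=\{(s,z)\in D\times P:\ f(z)\le\ell_s(z)\}.$$

The set $M(s)$ consists of the minimizers of $f(z)-s\cdot z$ over $\{z:(s,z)\in Z_D\}$. By (K), the graph of the envelope over $\Gamma_D$ is the set of $(z,w)$ for which the KKT system

$$s\in D,\quad z_1,z_2,z_3\in M(s),\quad \lambda\ge0,\quad \sum_i\lambda_i=1,\quad \sum_i\lambda_iz_i=z,\quad \sum_i\lambda_if(z_i)=w$$

has a solution. This graph and $\Gamma_D$ are therefore elementary, and are found in $O(1)$ time.

*Step 5.* Let $s\in V$. The elementary set $\{z\in X:f(z)<\ell_s(z)\}$ misses $\partial P$. Take as a block any triangle of $T$ contained in $L(s)$. By case (a) of Observation 4.1, the sample points of this set satisfy (5), so its components can be classified in $O(1)$ time. If some are inside $P$, then $M(s)$ is the set of minimizers of $f-\ell_s$ over their union, and $chull(M(s))$ is elementary.

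Otherwise $\ell_s\le f$ on $P$, and $M(s)=\{z\in P:f(z)\le\ell_s(z)\}$. List in cyclic order the first and last points of $C(s)\cap e_k$, $k\in L(s)$. They span a convex polygon, which we triangulate. By (G2), the rest of $chull(M(s))$ is covered by the sets

$$chull\big(\{a,b\}\cup(Y_{ab}\cap P)\big),\qquad Y_{ab}=\{z\in X\cap F_{ab}:\ f(z)\le\ell_s(z)\}.\tag{6}$$

Here $a,b$ are consecutive points of the list such that $[a,b]$ meets $int(P)$, and $F_{ab}$ is the open half-plane bounded by their line and facing away from the polygon. These sets have disjoint interiors.

If the boundary arc from $a$ to $b$ lies in at most two consecutive arcs $e_k$, then $P\cap F_{ab}$ is elementary, and so is (6). In the remaining case $a\in E_u$ and $b\in E_v$, where $u,v$ are consecutive in $L(s)$ and form a diagonal of $T$. No point of $C(s)$ lies strictly between $a$ and $b$, so $Y_{ab}$ misses $\partial P$.

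Let $B=\{u,m,v\}$ be the triangle of $T$ with $m$ between $u$ and $v$. We locate the sample points of $Y_{ab}$ by the three rules of Observation 5.1, with $[a,b]$ in place of the chord of $(v,u)$. The justification of rule 1 is unchanged, and the sample points are not on the far side of $(v,u)$ so defined. For the other outer diagonals, $\ell_s$ satisfies case (a) of Observation 4.1, with strict inequality because $m\notin L(s)$. So (5) holds for them.

Thus each set (6) is elementary and is found in $O(1)$ time. Step 5 costs $O(\sum_{s\in V}|L(s)|)=O(n)$.

*Step 6.* If $z\in e_k$, all the points with positive weight in (1) lie in the smallest face of $P$ containing $z$. This face is contained in $e_k$ by (G1). So $conv_{f,P}(z)=conv_{f,e_k}(z)$, which is elementary.

By (K), the sets output in Steps 4–6 cover $P$. At a point of $chull(M(s))\cap chull(M(s'))$ with $s\ne s'$, the envelope has two subgradients, and such points form a null set. The pairwise intersections of our sets are thus semialgebraic null sets, so their dimension is at most one. □

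## 6 Lower bounds

Consider the gradients of the affine functions which agree with a given elementary function on some nonempty open set. They form a countable elementary set, so their number is bounded. Consequently, an envelope which is affine on $N$ open sets, with $N$ distinct gradients, needs $\Omega(N)$ elementary pieces.

### 6.1 Convex polygons

Let $f(x,y)=-x^2-y^2$, and let $P$ be a convex $n$-gon with no four vertices on a circle. Each contact set consists of vertices on a common circle, hence of at most three vertices. By (K), the envelope is affine on the $n-2$ triangles of a triangulation of $P$, with distinct gradients. This completes the proof of Theorem 2.1.

### 6.2 Non convex polygons

In view of [5], one may ask whether Theorem 2.1 extends to simple polygons. It fails already in degree three. The grid pattern below is in the spirit of the known quadratic examples for convex hulls of spheres (see [17]).

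**Observation 6.1** *For each $m\ge1$ there is a simple polygon with $6m+5$ vertices over which the envelope of $f(x,y)=x^2+y^3$ is affine on $m^2$ open sets, with distinct gradients.*

*Proof.* Let $y_0=-2.02$ and $1<\alpha_1<\beta_1<\dots<\alpha_m<\beta_m<1.01$. We build $P$ from the rectangle $[0,m+1]\times[y_0+1,2]$ as follows:

- remove the slots $(1/4,m+1]\times(\alpha_k,\beta_k)$, $k=1,\dots,m$;
- attach the triangular teeth with vertices $(j,y_0)$ and $(j\pm1/2,\ y_0+1)$, $j=1,\dots,m$.

Fix $j$ and $k$, and set

$$G(y)=(y-\alpha_k)(y-\beta_k)(y+\alpha_k+\beta_k),\qquad \delta=-G(y_0),\qquad \xi=j+\sqrt\delta.$$

We have $0<\delta<3.03^2\cdot0.02<1/4$. Since $G$ has no quadratic term, there is an affine function $\ell$ with

$$f(x,y)-\ell(x,y)=(x-\xi)^2+G(y).$$

We show that this is nonnegative on $P$. The polynomial $G$ is negative only in two ranges.

If $\alpha_k<y<\beta_k$, then $x\le1/4$, so $(x-\xi)^2\ge9/16>|G(y)|$.

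If $y<-\alpha_k-\beta_k$, the point lies in some tooth $j'$. Put $u=y-y_0\ge0$. From $|x-j'|\le u/2$ and $|\xi-j'|\ge\sqrt\delta$ we get $(x-\xi)^2\ge\delta-u$. In this range $G'(y)\ge(y-\alpha_k)(y-\beta_k)\ge9$, so $G(y)\ge-\delta+9u$. The sum is nonnegative.

The function $\ell$ touches at the non collinear points $(j,y_0)$, $(\xi,\alpha_k)$ and $(\xi,\beta_k)$. So it equals the envelope on their triangle, which contains an open subset of $P$. Its gradient is $(2\xi,\ \alpha_k^2+\alpha_k\beta_k+\beta_k^2)$. The second entry determines $k$, and the first then determines $j$. □

## 7 Conclusions

For continuous semialgebraic functions of bounded description size, the KKT approach needs no hypothesis on curvature. Over a convex region bounded by $n$ arcs of bounded description size, it yields the whole envelope with optimal size and time $O(n)$. What cannot be removed is the convexity of the region.

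The constants come from quantifier elimination and from Appendix A, and we have not tried to make them small. It would be useful to determine their best dependence on the degree, and to replace quantifier elimination by explicit formulae for cubic and quartic polynomials.

## A Computing the triangulation with $O(n)$ tests

We follow the colouring scheme of [1], with a merging step in the style of [6]. Those papers deal with points, so we check that the arguments need only Observation 3.1. Heredity extends to triangles, since three pairwise joined vertices of a triangulated convex polygon form one of its triangles.

An index $w\notin t$ *conflicts* with a triple $t$ if $t$ is not a triangle of $T(t\cup\{w\})$. One test decides this. For $w\notin B$, let $\Delta(w)$ be the set of triangles of $T(B)$ in conflict with $w$. The *root* of $w$ is the triangle of $T(B)$ on the side joining the two cyclic neighbours of $w$.

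**Observation A.1** *$T(B\cup\{w\})$ is obtained from $T(B)$ by deleting the triangles of $\Delta(w)$, and joining $w$ to their vertices and to its two cyclic neighbours. If nonempty, $\Delta(w)$ is a subtree of the dual tree which contains the root. Hence, given the root, the insertion costs $O(1+|\Delta(w)|)$.*

*Proof.* Let $u_0,\dots,u_m$ be the vertices joined to $w$ in $T(B\cup\{w\})$. By heredity, the triangles not containing $w$ belong to $T(B)$ and do not conflict with $w$. The other triangles of $T(B)$ fill the polygon $u_0\dots u_m$. For such a triangle $t$, heredity shows that $w$ is joined to all three vertices in $T(t\cup\{w\})$, so $w$ conflicts with $t$. A search from the root finds these triangles. □

**Observation A.2** *Let $A$ be the disjoint union of $A'$ and $A''$, each with at least three elements. Then $T(A)$ can be obtained from $T(A')$ and $T(A'')$ at cost $O(|A|)$.*

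*Proof.* Call an edge or a triangle of $T(A)$ *mixed* if it has vertices in both sets. A mixed triangle has exactly two mixed edges. So the mixed triangles form strips, each running from one mixed side of $A$ to another. We follow each strip once.

Suppose that we have reached the edge $\{x,y\}$, with $x\in A'$ and $y\in A''$. Let $I\ne\emptyset$ be the set of elements of $A$ on its unexplored side. We look for the third vertex $z\in I$ of the next triangle.

List the neighbours $x_1,x_2,\dots$ of $x$ in $T(A')$ in angular order, in the direction in which those in $I$ come last. We keep a pointer in this list. If the strip begins at $x$, the pointer starts at $x_1$. Otherwise it starts just after the previous vertex of the strip in $A'$, which is in the list by heredity. At each step we move the pointer past $x_q$ as long as either $x_q\notin I$, or $x_{q+1}$ exists and $y$ conflicts with $\{x,x_q,x_{q+1}\}$.

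In the first case $\{x,x_q\}$ crosses an edge already found. For the second, let $x^*\in I$ be the third vertex of the triangle of $T(A'\cup\{y\})$ on $\{x,y\}$. By Observation A.1, for $x_q\in I$ the conflict occurs exactly when $x_q$ precedes $x^*$, and then $\{x,x_q\}$ crosses $\{x^*,y\}$. By heredity, the pointer therefore never passes an edge of $T(A)$. Moreover, if $z\in A'$, then $z=x^*$ and the pointer stops at $z$.

The same procedure at $y$ gives a second candidate. If both candidates exist, a test on $x$, $y$ and the two candidates selects $z$, again by heredity.

Each pointer starts at an end of its list or next to an edge of $T(A)$, and never passes such an edge. No two pointers have the same start and direction. So the total movement is $O(|A|)$.

Removing the mixed triangles leaves polygons whose vertices all lie in $A'$ or all lie in $A''$. By heredity their triangles belong to $T(A')$ or $T(A'')$, and they are copied by a search in the dual tree. □

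Now let $c=10^4$ and $N=|A|\ge5c$. Call $w\in A$ an *ear* if its two cyclic neighbours are joined in the triangulation of the five consecutive elements centred at $w$. Two consecutive elements cannot both be ears, since heredity would give both diagonals of a quadrilateral.

Extend the set of ears to a maximal set $R$ of pairwise non consecutive elements, called *red*, and let $B=A\setminus R$. One or two elements of $B$ lie between successive red elements, so $|R|\ge N/3$ and $|B|\ge N/2$. A red element $r$ is *light* if $|\Delta(r)|<2c$.

**Observation A.3** *At least $N/600$ red elements are light.*

*Proof.* Successive red elements $r,r'$ are not joined in $T(B\cup\{r,r'\})$. Otherwise an element of $B$ between them would have its two cyclic neighbours joined. The five elements centred at it lie in $B\cup\{r,r'\}$, so it would be an ear by heredity, and hence red.

It follows that the triangles at $r$ in $T(B\cup\{r,r'\})$ are those at $r$ in $T(B\cup\{r\})$, so they cover the region of $\Delta(r)$. The same holds for $r'$. Hence $\Delta(r)\cap\Delta(r')=\emptyset$.

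Root the dual tree of $T(B)$ at a leaf, and repeatedly cut off a minimal rooted subtree with at least $c$ nodes. Including the remainder, this gives between $2$ and $2N/c$ connected *clusters*, each with fewer than $2c$ triangles. A cluster is a polygon bounded by sides of $B$ and by *cut diagonals*. Fewer than $N/(25c)$ clusters have more than $100$ cut diagonals, and their sides carry at most $3N/25$ red elements. The sides of $B$ in the other clusters form at most $4N/c$ runs of consecutive sides, each run within one cluster.

Take $101$ successive red elements on one run, and suppose that none is light. Each of their sets $\Delta(r)$ contains a path of triangles from the side of $r$ to a cut diagonal of the cluster. Successive paths share no triangle. By planarity, the diagonals they reach move strictly monotonically along the rest of the boundary of the cluster. This requires $101$ cut diagonals, a contradiction.

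So the number of light elements is at least

$$\frac1{101}\Big(\frac N3-\frac{3N}{25}-\frac{400N}{c}\Big)\ge\frac N{600}.\qquad\square$$

*Proof of Observation 3.2.* Sets with fewer than $5c$ elements are handled by insertion. For a larger set $A$, we find $R$ and $B$ with $O(N)$ tests and compute $T(B)$ recursively. We then identify the light elements by searches truncated at $2c$ triangles.

For each light $r$, enlarge $\Delta(r)$ by its adjacent triangles and by the root. The enlarged set lies within bounded distance of the root in a tree of degree at most three, so it meets a bounded number of the other enlarged sets. A greedy choice gives a set $R'$ of at least $\varepsilon N$ light elements whose enlarged sets are pairwise disjoint, where $\varepsilon>0$ is an absolute constant.

Inserting one element of $R'$ does not change the triangles examined for another. So we obtain $T(B\cup R')$ at cost $O(N)$. Finally, we compute $T(R\setminus R')$ recursively and apply Observation A.2. If fewer than three elements remain, we insert them directly instead.

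The two recursive calls have total size at most $(1-\varepsilon)N$, and the other work is $O(N)$. Hence the total cost is $O(N)$. □

If randomization is allowed, the constants become small. As in [4], one can insert the indices in random order. By Observation A.1, an insertion creating a vertex of degree $g$ uses at most $2g-3$ tests. The average degree in a triangulated polygon is less than four, so fewer than $5n$ tests are needed in expectation.
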